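# Confidence Boosting by Resampling: Optimal PAC Rates for General Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that succeeds with constant probability can be made to succeed with probability $1-\delta$ by running it on $O(\log(1/\delta))$ disjoint samples. This multiplies its sample complexity by $\log(1/\delta)$. We show that in the general learning setting, with any hypothesis class and any bounded loss, the disjoint samples can be replaced by bootstrap resamples of a single sample. The cost of confidence then becomes additive.

We also determine this cost. Up to universal constants and an additive $\log(1/\delta)/n$, the optimal excess risk at confidence $1-\delta$ is the minimax expected excess risk plus Le Cam's two-point bound. No uniform convergence, convexity, or margin condition is assumed. For convex problems, ordinary bagging of any learner that is optimal in expectation attains the same bound, without knowledge of $\delta$. Finally, we show that additivity fails for improper learners. At accuracy $\varepsilon$, high confidence can cost them a further factor $\varepsilon^{-1+o(1)}$, and this exponent is the largest possible.

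## 1 Introduction

Learning guarantees come in two forms. Stability, leave-one-out, and online-to-batch arguments naturally bound the expected excess risk. A probably approximately correct (PAC) guarantee instead bounds the excess risk outside an event of small probability $\delta$. An algorithm that is optimal in the first sense can be far from optimal in the second (Aden-Ali et al., 2023a).

The standard conversion is *confidence boosting*: train on disjoint blocks of data and select a result by validation (Schapire, 1990; Haussler et al., 1991). It applies to every problem with a bounded loss (Shalev-Shwartz et al., 2010). Writing $m(\varepsilon,\delta)$ for the sample complexity, it gives
$$m(2\varepsilon,\delta)=O\Big(m(\varepsilon,\tfrac18)\,\log\tfrac1\delta+\frac{\log(1/\delta)}{\varepsilon^2}\Big).$$
Both terms can be wasteful. For VC classes, the dimension and $\log(1/\delta)$ add rather than multiply. For strongly convex problems, the second term should scale as $1/\varepsilon$.

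Known improvements use the structure of a particular problem. This leaves two general questions. Is the cost of confidence additive in every learning problem? If so, what determines it?

**Our contributions.** We answer both questions in the general learning setting, where the learner outputs a member of the class with which it is compared.

1. We replace the disjoint blocks by bootstrap resamples and prove (Theorem 9 and Corollary 10)
$$m(2\varepsilon,\delta)=O\Big(m(\varepsilon,\tfrac18)+\frac{\log(1/\delta)}{\varepsilon^2}\Big).$$
The procedure is a black box and makes $O(\log(1/\delta))$ calls to the learner.
2. We characterize the optimal dependence on $\delta$ for every problem, including problems with fast rates (Theorem 11). The same procedure attains it, and so does bagging when the loss is convex (Theorem 12).
3. We show that the first statement is false for improper learners, and we find the worst-case exponent of the loss (Theorem 14).

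**Related work.** The closest general results pass through transductive learning. Asilis et al. (2024) convert an agnostic PAC learner into a transductive one at the cost of a factor $1/\varepsilon$ in sample size. Dughmi et al. (2025), extending Aden-Ali et al. (2023b), convert back at an additive cost $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$. Up to logarithms, this route trades the factor $\log(1/\delta)$ for a factor $1/\varepsilon$. Our bound has neither factor.

Sharper results are known for classification. Hanneke (2016) obtained the optimal realizable bound, and Larsen (2023) showed that a bagged majority vote attains it. Mathiasen et al. (2026) give an optimal agnostic binary learner, and Dewasurendra (2026) treats agnostic multiclass transductive learning. For exp-concave losses, Koren and Levy (2015) proved fast rates in expectation, and Mehta (2017) and Puchkin and Zhivotovskiy (2023) proved high-probability bounds. We compare with these in Section 4.4. Ma et al. (2024) develop general lower bounds on minimax quantiles.

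Our proofs use several existing ideas.

- We split a sample according to which records were drawn, as in out-of-bag estimation (Breiman, 1996b) and in privacy analyses of resampling (Balle et al., 2018; Wang et al., 2022). Thiemann et al. (2017) use the omitted records to certify the risk of an ensemble. Here we also need the certificate to be small on every sample.
- For that purpose we sharpen the converse lemma of Shalev-Shwartz et al. (2010), using Dirichlet weights (Rubin, 1981) and the genealogy of repeated resampling (Kingman, 1982).
- Our two-point modulus follows Donoho and Liu (1991), with the discrepancy of Agarwal et al. (2012). It yields a form of the Bernstein condition (Bartlett and Mendelson, 2006). Van Erven et al. (2015) relate such conditions to non-unique risk minimizers.
- Our counterexample uses secret sharing (Shamir, 1979).

**Organization.** Section 2 gives the definitions. Section 3 analyzes a single bootstrap resample. Section 4 presents the algorithms and the characterization. Section 5 treats improper learners, and Section 6 concludes. Proofs are in the appendices.

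## 2 Background in statistical learning

In this section, we fix the setting and define the quantities that appear in our bounds.

A *learning problem* consists of an instance space $\mathcal Z$, a class $\mathcal H$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We write $\ell_h=\ell(h,\cdot)$. For a distribution $D$ on $\mathcal Z$, the risk, optimal risk, and excess risk are
$$F_D(h)=\mathbb E_D\,\ell_h,\qquad M(D)=\inf_{h\in\mathcal H}F_D(h),\qquad \mathcal E_D(h)=F_D(h)-M(D).$$
The function $M$ is concave. We identify a sample $S$ with its empirical distribution, which defines $F_S$, $M(S)$, and $\mathcal E_S$. A *learner* is a possibly randomized map $A:\mathcal Z^n\to\mathcal H$. We assume that all functions whose expectations we take are measurable, which is automatic for countable $\mathcal Z$ and $\mathcal H$.

Throughout, $\delta\in(0,1/8]$ and $t=\log(1/\delta)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

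**Definition 1 (Minimax risk and quantile).** With $S\sim D^n$, let
$$R(n)=\inf_A\sup_D\mathbb E\,\mathcal E_D(A(S)).$$
We call $A$ an *$(\varepsilon,\delta)$-learner* if $\mathbb P(\mathcal E_D(A(S))>\varepsilon)\le\delta$ for all $D$. Let $R(n,\delta)$ be the infimum of the $\varepsilon$ for which such a learner exists on $n$ examples. Let $m(\varepsilon,\delta)$ be the least $n\ge1$ for which one exists.

**Definition 2 (Two-point modulus).** For a function $f$ with $\mathbb E_Df=0$ and $|f|\le1/2$, let $dD_\pm=(1\pm f)\,dD$ and
$$\Delta(D,f)=\inf_{h\in\mathcal H}\big\{\mathcal E_{D_+}(h)+\mathcal E_{D_-}(h)\big\}.$$
Let $\lambda(r)$ be the supremum of $\Delta(D,f)$ over all such pairs with $\mathbb E_Df^2\le r$, and let $\Lambda(r)=\lambda(r)+r$.

The modulus measures the conflict between two distributions that are hard to distinguish. Since $F_{D_+}+F_{D_-}=2F_D$,
$$
\begin{aligned}
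\Delta(D,f)&=2M(D)-M(D_+)-M(D_-)\\
&=\sup_{h,h'\in\mathcal H}\big\{\mathbb E_D[f(\ell_h-\ell_{h'})]-\mathcal E_D(h)-\mathcal E_D(h')\big\}.
\end{aligned}\tag{1}
$$
In particular, $\lambda(r)\le\sqrt r$.

**Definition 3 (Optimism).** Let $\omega_D(k)=M(D)-\mathbb E_{S\sim D^k}M(S)\ge0$ and $\omega(k)=\sup_D\omega_D(k)$.

**Standard inequalities.** Let $g$ take values in $[-1,1]$ and have variance $\sigma^2$. Each of the following two bounds on the deviation of an average of $m$ independent copies from $\mathbb Eg$ holds with probability at least $1-2e^{-u}$ (Boucheron et al., 2013, Chapter 2):

- Hoeffding's bound, $\sqrt{2u/m}$;
- Bernstein's bound, $\sigma\sqrt{2u/m}+u/m$.

We also use that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Chapter 2).

## 3 Risk analysis of bootstrap resampling

In this section, we study a learner trained on one resample. We show that validation is as accurate as the two-point modulus allows. We then show that the learner performs well on the omitted records, whatever the sample is. Proofs are in Appendix A.

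### 3.1 The two-point modulus controls validation

**Lemma 4.** Every learning problem satisfies the following.

1. $\lambda(ar)\le6a\,\lambda(r)$ for $a\ge1$ and $r>0$. The same holds for $\Lambda$.
2. $R(n,\delta)\ge\lambda(t/n)/60$.

The modulus also gives upper bounds. If two nearly optimal hypotheses have a loss difference of large variance, then tilting $D$ along that difference produces a hard pair of distributions.

**Lemma 5 (Validation).** Let $V\sim D^m$ and $u>0$.

1. For fixed $h,h'\in\mathcal H$, with probability at least $1-4e^{-u}$,
$$\big|F_V(h)-F_V(h')-\mathcal E_D(h)+\mathcal E_D(h')\big|\le\min\Big\{\frac{\mathcal E_D(h)+\mathcal E_D(h')}2+24\Lambda\Big(\frac um\Big),\ \sqrt{\frac{2u}m}\Big\}.$$
2. Let $\hat h$ minimize $F_V$ among $B$ fixed hypotheses whose least excess risk is $e_0$. With probability at least $1-4Be^{-u}$,
$$\mathcal E_D(\hat h)\le\min\big\{3e_0+48\Lambda(u/m),\ e_0+\sqrt{2u/m}\big\}.$$

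### 3.2 The minimax risk controls overfitting

Uniform convergence and empirical risk minimization can both fail in a learnable problem. Nevertheless, Shalev-Shwartz et al. (2010) showed that the minimal empirical *value* converges. Their bound is of order $R(k)+k^2/n+n^{-1/2}$ for a free parameter $k$. We need a bound with no loss in rate.

**Lemma 6.** For $1\le k\le n$, we have $\omega(k)\le5760\,(n/k)\,R(n)$.

Lemma 6 limits how quickly the minimax risk can fall. This lets us pass from constant confidence to expectation without a logarithmic factor.

**Proposition 7.** Every learning problem satisfies the following.

1. $R(n)\le CK^2R(Kn)$ for integers $n\ge2$ and $K\ge1$.
2. $R(n)\le C\big(R(n,1/8)+1/n\big)$ for $n\ge1$.

### 3.3 Out-of-bag loss on a fixed sample

Fix $S=(z_1,\dots,z_N)$. A *resample* of size $n$ is obtained by drawing $n$ indices independently and uniformly from $[N]$. Let $I$ be the set of indices drawn, and let $O=[N]\setminus I$ be the out-of-bag set.

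**Lemma 8.** For every $S\in\mathcal Z^N$ and $h_0\in\mathcal H$, there is a function $W$ of $I$ such that, for all $h\in\mathcal H$,
$$\sum_{i\in O}\big(\ell_h(z_i)-\ell_{h_0}(z_i)\big)\le N\,\mathcal E_S(h)+W.$$
It satisfies $\mathbb EW\le n\,\omega(n)$. If $N\ge2n$, then also $\mathbb P(W\le2n\,\omega(n))\ge1/2$.

A resample is an i.i.d. sample from the distribution $S$. A learner's guarantee therefore bounds $\mathcal E_S(h)$ for every $S$, including samples that are very unlikely under $D^N$.

## 4 High-confidence learning with the bootstrap

In this section, we turn the preceding lemmas into PAC bounds and show that these bounds are optimal. Proofs are in Appendix B.

### 4.1 Confidence boosting with one sample

**Algorithm 1 (Bootstrap confidence boosting).**

1. **Input:** a learner $A$ on $n$ examples, two independent samples $S,V$ of size $N\ge2n$, and $\delta$.
2. Set $B=\lceil4\log(3/\delta)\rceil$.
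3. For $b=1,\dots,B$, independently draw a resample $S_b$ of size $n$ from $S$, and compute $h_b=A(S_b)$ with fresh random bits.
4. **Return** a minimizer $\hat h$ of $F_V$ among $h_1,\dots,h_B$.

**Theorem 9.** Let $A$ be an $(\varepsilon,1/8)$-learner on $n$ examples. For every $D$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies both
$$\mathcal E_D(\hat h)\le C\Big(\varepsilon+\Lambda\Big(\frac tN\Big)\Big)\qquad\text{and}\qquad\mathcal E_D(\hat h)\le\Big(1+\frac{Cn}N\Big)\varepsilon+C\sqrt{\frac tN}.$$

Taking $N$ to be a large multiple of $n/\gamma+t/(\gamma\varepsilon)^2$ in the second bound gives the following.

**Corollary 10 (Confidence is additive).** For every learning problem and all $\varepsilon,\gamma\in(0,1]$,
$$m\big((1+\gamma)\varepsilon,\delta\big)\le C\Big(\frac{m(\varepsilon,1/8)}\gamma+\frac{\log(1/\delta)}{\gamma^2\varepsilon^2}\Big).$$

### 4.2 The optimal dependence on the confidence level

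**Theorem 11 (Characterization).** For every learning problem, every $n\ge1$, and every $\delta\le1/8$,
$$c\Big(R(n)+\lambda\Big(\frac tn\Big)\Big)-\frac1n\ \le\ R(n,\delta)\ \le\ C\Big(R(n)+\lambda\Big(\frac tn\Big)+\frac tn\Big).$$

Thus $R(n,\delta)+t/n$ and $R(n)+\lambda(t/n)+t/n$ agree up to universal constants. The full complexity of the class is paid once, through $R(n)$. Apart from $t/n$, the additional cost of confidence is witnessed by just two distributions.

**Remark.** Lemma 4 gives $\lambda(r)\ge\min\{r,1\}\lambda(1)/6$. If $\lambda(1)>0$, the additive terms can therefore be absorbed, and $R(n,\delta)\asymp R(n)+\lambda(t/n)$ with constants depending only on $\lambda(1)$.

**Remark.** In general, the term $t/n$ cannot be removed from the upper bound. Let $\mathcal Z=\mathcal H=\mathbb N$ and $\ell(h,z)=\mathbf 1\{z>h\}$. Then $M\equiv0$, so $\lambda\equiv0$, and the sample maximum gives $R(n)\le1/(n+1)$.

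Suppose $t\le2n$, and let $D$ put mass $t/(4n)$ on a point $j$ and the rest on $1$. The sample consists of ones with probability at least $e^{-t/2}$. For large $j$, a given learner then outputs $h<j$ with probability at least $1/2$. Since $e^{-t/2}/2>\delta$, we get $R(n,\delta)\ge t/(4n)$.

### 4.3 Bagging

When hypotheses can be averaged, validation is unnecessary. Bagging in its original form (Breiman, 1996a) suffices.

**Theorem 12.** Let $A$ have expected excess risk at most $\varepsilon$ on $n$ examples under every distribution. Let $S\sim D^n$, and let $h_1,\dots,h_B$ be the outputs of independent runs of $A$ on resamples of $S$ of size $n$. For each $\delta\le1/8$, with probability at least $1-\delta$,
$$\frac1B\sum_{b=1}^B\mathcal E_D(h_b)\le C\Big(\varepsilon+\Lambda\Big(\frac tn\Big)+\frac tB\Big).$$
If $\mathcal H$ and the loss are convex, the same bound holds for $\mathcal E_D(\frac1B\sum_bh_b)$.

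With $B=n$ and $\varepsilon=O(R(n))$, a single procedure attains the upper bound of Theorem 11 at every confidence level.

### 4.4 Example: exp-concave losses

**Corollary 13.** Suppose that $\mathcal H$ is convex and $e^{-\alpha\ell(\cdot,z)}$ is concave for all $z$, where $\alpha\in(0,1]$. Then $\lambda(r)\le3r/(2\alpha)$, and hence
$$R(n,\delta)\le C\Big(R(n)+\frac{\log(1/\delta)}{\alpha n}\Big).$$

Suppose also that $\mathcal H$ is a closed subset of the unit ball of $\mathbb R^d$ and that the losses are $\beta$-smooth. Koren and Levy (2015) show that regularized empirical risk minimization has expected excess risk $O(d/n)$, with a constant depending on $\alpha$ and $\beta$. Mehta (2017) obtained high-probability bounds of order $d\log(1/\delta)/n$ and $(d\log n+\log(1/\delta))/n$. Algorithm 1 and bagging both give
$$O\Big(\frac{d+\log(1/\delta)}n\Big).$$
Puchkin and Zhivotovskiy (2023) proved this rate under Lipschitz and strong convexity assumptions in a local norm. Those assumptions are not needed here.

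## 5 Improper learners

In this section, we show that Corollary 10 requires the learner to output a member of $\mathcal H$. Let $m_{\rm imp}$ denote the sample complexity when the learner may output any predictor but is still compared with $\mathcal H$. Such a learner can gain by memorizing its input, and the optimism of $\mathcal H$ does not limit this gain.

**Theorem 14.** Fix an integer $k\ge4$ and $\rho\in(0,1/2]$. Let $1/\eta$ be an integer of size at least $128k/\rho^2$, and put $\delta=\exp(-4\eta^{3-k})$. There is a finite supervised learning problem with loss in $[0,1]$ such that
$$m_{\rm imp}(\rho\eta,1/8)+\frac{\log(1/\delta)}{(\rho\eta)^2}\le\frac{66k}{\rho^2}\,\eta^{1-k},\qquad m_{\rm imp}(\eta/2,\delta)\ge\eta^{-1+3/k}\,\eta^{1-k}.$$

The proof is in Appendix C. Since $\rho$ is arbitrary, no constant slack in accuracy restores additivity. Since $k$ is arbitrary, the exponent of the gap approaches $1$.

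**Remark.** The exponent cannot exceed $1$. Each drawn record contributes a loss difference of at least $-1$, so the inequality of Lemma 8 holds for arbitrary predictors with $W=n$. The Hoeffding part of the proof of Theorem 9 then gives
$$m_{\rm imp}(2\varepsilon,\delta)=O\big(m_{\rm imp}(\varepsilon,1/8)/\varepsilon+t/\varepsilon^2\big).$$
This is the same factor $1/\varepsilon$ as in Asilis et al. (2024).

## 6 Conclusion

In the general learning setting, high confidence does not require independent repetitions of the data. The optimal PAC rate is determined by the minimax expected risk and a two-point testing problem, and resampling attains it from any learner that is optimal at constant confidence.

Three questions remain. Our universal constants are large, and we do not know their true size. Theorem 11 does not determine rates below $\log(1/\delta)/n$. Finally, Theorem 14 uses a specially built loss, and it would be useful to characterize the losses for which confidence is additive for improper learners.

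## Appendix A. Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 4.** For part 1, take $(D,f)$ as in Definition 2 with $\mathbb E_Df^2\le ar$. Let $K=\lceil\sqrt{2a}\rceil$, so that $K\ge2$ and $K^2\le6a$. For integers $|i|\le K$, put $dD_i=(1+if/K)\,dD$. Summation by parts gives
$$2M(D_0)-M(D_K)-M(D_{-K})=\sum_{|i|<K}(K-|i|)\big[2M(D_i)-M(D_{i+1})-M(D_{i-1})\big].$$
The $i$th bracket equals $\Delta(D_i,f_i)$ with $f_i=f/(K+if)$. Since $K+if\ge K/2$, we have
$$\mathbb E_{D_i}f_i=0,\qquad|f_i|\le\frac1K\le\frac12,\qquad\mathbb E_{D_i}f_i^2=\mathbb E_D\frac{f^2}{K(K+if)}\le\frac{2ar}{K^2}\le r.$$
Each bracket is therefore at most $\lambda(r)$, and the weights sum to $K^2$.

For part 2, take $(D,f)$ with $\mathbb E_Df^2\le t/(5n)$. For $x\in[0,1/4]$ we have $\frac12\log(1-x)\ge-2x/3$. By Jensen's inequality,
$$\int\sqrt{dD_+dD_-}=\mathbb E_D\sqrt{1-f^2}\ge e^{-2t/(15n)}.$$
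Every test between $D_+^n$ and $D_-^n$ thus has an error probability of at least $\frac14e^{-4t/15}$. This exceeds $\delta$ because $t\ge\log8$.

If $\varepsilon<\Delta(D,f)/2$, no hypothesis has excess risk at most $\varepsilon$ under both distributions. An $(\varepsilon,\delta)$-learner would then give a test with both errors at most $\delta$. Hence $R(n,\delta)\ge\lambda(t/(5n))/2\ge\lambda(t/n)/60$. ∎

**Proof of Lemma 5.** Let $g=\ell_h-\ell_{h'}$ have variance $\sigma^2$ under $D$. We claim that for all $r>0$,
$$\sigma\sqrt r\le\mathcal E_D(h)+\mathcal E_D(h')+\lambda(r)+4r.\tag{2}$$
This is clear if $\sigma\le4\sqrt r$. Otherwise $f=\sqrt r\,(g-\mathbb E_Dg)/\sigma$ satisfies $\mathbb E_Df=0$, $|f|\le1/2$, $\mathbb E_Df^2=r$, and $\mathbb E_D[fg]=\sigma\sqrt r$. Then (2) follows from (1).

Apply (2) with $r=8u/m$ and use Lemma 4. This gives
$$\sigma\sqrt{\frac{2u}m}+\frac um\le\frac{\mathcal E_D(h)+\mathcal E_D(h')}2+24\lambda\Big(\frac um\Big)+\frac{17u}m.$$
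The Bernstein and Hoeffding bounds now prove part 1.

For part 2, let $h'$ be the candidate with the least excess risk. Apply part 1 to every candidate $h$, and use $F_V(\hat h)\le F_V(h')$. ∎

### A.2 Proofs for Section 3.2

**Proof of Lemma 6.** Fix $D$, let $m=120n$, and draw $Y_1,\dots,Y_m$ independently from $D$. For $a\in\mathbb R_+^m$ with $\sum_ja_j\le1$, define
$$P_a=\sum_ja_j\delta_{Y_j}+\Big(1-\sum_ja_j\Big)D,\qquad\Gamma(a)=M(D)-\mathbb E\,M(P_a),$$
where $\delta_y$ is the point mass at $y$.

The function $\Gamma$ is convex and symmetric, and $\Gamma(0)=0$. Integrating over $Y_j$ and using Jensen's inequality shows that setting $a_j$ to zero cannot increase $\Gamma$. By convexity, $\Gamma$ is nondecreasing in each coordinate, and hence nonnegative.

*Step 1: a Bayes lower bound.* Let $w$ be uniform on the probability simplex in $\mathbb R^m$, independent of the $Y_j$. Draw indices $J_1,\dots,J_n$ independently from $w$. Given $w$ and $Y$, the sequence $(Y_{J_1},\dots,Y_{J_n})$ is an i.i.d. sample from $P_w$. Let $h$ be the output of any learner on this sample.

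Let $v_j$ count the occurrences of index $j$. The vector $v$ is uniform on the compositions of $n$ into $m$ nonnegative parts, and it is independent of $Y$.

Condition on the indices, the observed $Y_j$, and the learner's random bits. Then $w$ is Dirichlet with parameters $1+v_j$. The unobserved $Y_j$ are independent of $w$ and have law $D$. The conditional mean of $F_{P_w}(h)$ is therefore $F_{P_{a(v)}}(h)\ge M(P_{a(v)})$, where
$$a(v)_j=\frac{1+v_j}{m+n}\,\mathbf 1\{v_j\ge1\}.$$
Taking expectations and subtracting $\mathbb EM(P_w)$ yields
$$R(n)\ge\mathbb E\,\Gamma(w)-\mathbb E\,\Gamma(a(v)).\tag{3}$$

*Step 2: comparison of the two terms.* We construct another coupling of $w$ and $v$. Let $\tau=4/(m+n)$, $v'_j=\lfloor w_j/\tau\rfloor$, and $s=\sum_jv'_j$. The part of the simplex that produces a given $v'$ is
$$\tau v'+\tau\Big\{x\in[0,1)^m:\sum_jx_j=1/\tau-s\Big\}.$$
Its volume depends only on $s$. Given $s$, the vector $v'$ is thus uniform on the compositions of $s$.

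Deleting a uniformly chosen unit from a uniform composition of $s$ gives a uniform composition of $s-1$. Indeed, each result $\bar v$ has probability proportional to $\sum_j(\bar v_j+1)$, which is constant. On the event $s\ge n$, repeated deletion therefore produces a vector $\tilde v\le v'$ whose conditional law is that of $v$.

If $\tilde v_j\ge1$, then $w_j\ge\tau\tilde v_j\ge\tau(1+\tilde v_j)/2$. Hence $w\ge2a(\tilde v)$ coordinatewise. Monotonicity, convexity, and $\Gamma(0)=0$ give $\Gamma(w)\ge2\Gamma(a(\tilde v))$, so
$$\mathbb E\,\Gamma(w)\ge2\,\mathbb P(s\ge n)\,\mathbb E\,\Gamma(a(v)).\tag{4}$$

Now $s\ge X:=\#\{j:w_j\ge\tau\}$, and
$$\mu:=\mathbb EX=m(1-\tau)^{m-1}\ge m\exp\Big(-\frac{4(m-1)}{m+n-4}\Big)\ge120n\,e^{-476/117}\ge2n.$$
The indicators in $X$ are negatively correlated, since $(1-2\tau)^{m-1}\le(1-\tau)^{2(m-1)}$. Thus $\operatorname{Var}X\le\mu$. Also $(\mu-n+1)^2\ge(\mu/2+1)^2\ge2\mu$, so Cantelli's inequality gives $\mathbb P(X\le n-1)\le1/3$.

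By (3) and (4), $\mathbb E\,\Gamma(w)\le4R(n)$. Since $\omega_D(m)=\Gamma(\mathbb Ew)\le\mathbb E\,\Gamma(w)$ and $D$ was arbitrary,
$$\omega(m)\le4R(n).\tag{5}$$

*Step 3: smaller samples.* Let $Q_1$ be the empirical distribution of $Y_1,\dots,Y_m$. Obtain $Q_{i+1}$ by resampling $m$ points from $Q_i$. Each generation lowers the expected value of $M$ by at most $\omega(m)$, so
$$M(D)-\mathbb EM(Q_T)\le T\omega(m).$$
We can write $Q_T=P_a$, where $a$ is a random probability vector independent of $Y$. Let $L_T$ be its number of nonzero entries. If $L_T\le k$, averaging over permutations of $k$ coordinates that contain the support gives $\Gamma(a)\ge\omega_D(k)$. Therefore
$$\omega_D(k)\,\mathbb P(L_T\le k)\le T\omega(m).\tag{6}$$

Tracing ancestors backward shows that $L_T$ has the law of the following chain at time $T$. The chain is at $m$ at time $1$. It moves from $x$ to the number of distinct values in $x$ uniform draws from $[m]$. By Bonferroni's inequality, the mean of the next state is at most
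$$x-\binom x2\frac1m+\binom x3\frac1{m^2}\le x-\frac{(x-1)^2}{3m}.$$
So $b_i=\mathbb EL_i-1$ satisfies $b_1\le m$ and $b_{i+1}\le b_i-b_i^2/(3m)$. Induction gives $b_i\le3m/(i+2)$.

For $T=\lfloor6m/k\rfloor$, Markov's inequality gives $\mathbb P(L_T>k)\le b_T/k\le1/2$. By (5) and (6), $\omega_D(k)\le48(m/k)R(n)$, as claimed. ∎

**Proof of Proposition 7.** For part 1, let $A$ have worst-case expected excess risk $r$ on $Kn$ examples. Put $k=\lfloor n/2\rfloor$ and $\theta=1/(4K)$. Let $S_0\sim D^k$, and let $h$ be the output of $A$ on an i.i.d. sample from $Q=(1-\theta)S_0+\theta D$. Then
$$M(D)+r\ge\mathbb EM(Q)+r\ge\mathbb EF_Q(h)\ge M(D)-\omega(k)+\theta\,\mathbb E\,\mathcal E_D(h).$$
Thus $\mathbb E\,\mathcal E_D(h)\le4K(r+\omega(k))$.

The number of draws from the component $D$ has mean $n/4$, so it is at most $n/2$ with probability at least $1/2$. Conditioned on this event, the experiment can be simulated with $n$ examples from $D$. Since excess risk is nonnegative, conditioning at most doubles its expectation. Hence $R(n)\le8K(R(Kn)+\omega(k))$. Lemma 6 gives $\omega(k)\le CK\,R(Kn)$, which proves part 1.

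Part 2 is trivial for $n=1$, so let $n\ge2$. Take $\varepsilon>R(n,1/8)$ and $r>R(n)$. Split $(J+2)n$ examples into blocks of size $n$. Run an $(\varepsilon,1/8)$-learner on each of $J$ blocks. On one more block, run a learner with expected excess risk at most $r$. By independence, the least excess risk $e_0$ among the outputs satisfies $\mathbb Ee_0\le\varepsilon+8^{-J}r$.

Select $\hat h$ by validation on the last block. For $u\ge1$, Lemmas 4 and 5 give
$$\mathbb P\big(\mathcal E_D(\hat h)>3e_0+288u\,\Lambda(1/n)\big)\le4(J+1)e^{-u}.$$
Integrating this bound and applying part 1, we obtain
$$R(n)\le C(J+2)^2\big(R(n,1/8)+8^{-J}R(n)+J\Lambda(1/n)\big).$$
Choose a universal $J$ with $C(J+2)^28^{-J}\le1/2$ and rearrange. Finally, $\lambda(1/n)\le60R(n,1/8)$ by Lemma 4. ∎

### A.3 Proof for Section 3.3

**Proof of Lemma 8.** For $J\subseteq[N]$, let
$$\Psi(J)=\sup_{h\in\mathcal H}\sum_{i\in J}\big(\ell_{h_0}(z_i)-\ell_h(z_i)\big)\ge0,$$
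and set $W=\Psi(I)-\Psi([N])$. The sum of $\ell_h-\ell_{h_0}$ over $[N]$ equals $N\mathcal E_S(h)-\Psi([N])$. Its sum over $I$ is at least $-\Psi(I)$. Subtracting proves the inequality.

For $x\in\mathbb R_+^N$, define the convex, positively homogeneous function
$$\psi(x)=M(S)\sum_ix_i-\inf_h\sum_ix_i\ell_h(z_i).$$
It vanishes on constant vectors. Let $v$ be the count vector of the resample, so that $\mathbb E\psi(v)=n\,\omega_S(n)$.

By symmetry, $\mathbb E[v\mid I]=(n/|I|)\mathbf 1_I$. Jensen's inequality gives
$$\psi(\mathbf 1_I)\le\frac{|I|}n\,\mathbb E[\psi(v)\mid I].$$
Given only $|I|$, the mean of $v$ is a constant vector, so the conditional mean of $\psi(v)$ is nonnegative. Since $|I|\le n$, it follows that $\mathbb E\psi(\mathbf 1_I)\le\mathbb E\psi(v)\le n\,\omega(n)$.

Let $p=\mathbb P(1\in I)\le\min\{1,n/N\}$. Then
$$\mathbb E\Psi(I)=p\,\Psi([N])+\mathbb E\psi(\mathbf 1_I)\le p\,\Psi([N])+n\,\omega(n).$$
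This gives $\mathbb EW\le n\,\omega(n)$. If $N\ge2n$, the right side is at most $\frac12(\Psi([N])+2n\,\omega(n))$. Markov's inequality for $\Psi(I)$ proves the last claim. ∎

## Appendix B. Proofs for Section 4

The proofs of Theorems 9 and 12 use the following fact. Let $S\sim D^N$, and let $h$ be trained on one resample. Given the drawn indices, the records in $I$, and the learner's random bits, the records in $O$ are i.i.d. from $D$. Lemma 5 therefore applies to them.

**Proof of Theorem 9.** Fix $h_0$ with $\mathcal E_D(h_0)\le1/N$, and let $u=\log(96/\delta)$. Consider one run with output $h$. Its out-of-bag set has size at least $N-n\ge N/2$.

Call the run *misleading* if the inequality of Lemma 5(1) fails for $(h,h_0)$ on the out-of-bag records. This has probability at most $\delta/24$. By Markov's inequality, outside a set of samples $S$ of probability $\delta/3$, its conditional probability given $S$ is at most $1/8$.

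Fix a sample $S$ outside that set. By the guarantee of $A$ under the distribution $S$, the bound $\mathcal E_S(h)\le\varepsilon$ fails with probability at most $1/8$. By Lemma 8, the bound $W\le2n\,\omega(n)$ fails with probability at most $1/2$. With probability at least $1/4$, both bounds hold and the run is not misleading. Call such a run *good*.

In a good run, the out-of-bag average of $\ell_h-\ell_{h_0}$ is at most
$$y:=\frac{N\varepsilon+2n\,\omega(n)}{N-n}\le\Big(1+\frac{Cn}N\Big)\varepsilon+\frac CN.$$
Here we used $\omega(n)\le CR(n)\le C(\varepsilon+1/n)$, from Lemma 6 and Proposition 7. Since the run is not misleading,
$$\mathcal E_D(h)\le\min\Big\{2y+\frac3N+48\Lambda\Big(\frac{2u}N\Big),\ y+\frac1N+2\sqrt{\frac uN}\Big\}.\tag{7}$$

The runs are independent given $S$. The probability that none is good is at most $(3/4)^B\le\delta/3$. Apply Lemma 5(2) to $V$ with parameter $u'=\log(12B/\delta)$, which adds failure probability $\delta/3$. Both $u$ and $u'$ are at most $Ct$. Combining that lemma with (7) and Lemma 4 gives both bounds. ∎

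**Proof of Theorem 11.** Proposition 7 gives $R(n,\delta)\ge R(n,1/8)\ge cR(n)-1/n$. Averaging this with Lemma 4(2) proves the lower bound.

The upper bound is trivial for $n<8$. Otherwise let $k=\lfloor n/4\rfloor$ and $N=\lfloor n/2\rfloor$. Then $k\ge2$, $N\ge2k$, and $6k\ge n$. Markov's inequality and Proposition 7 give
$$R(k,1/8)\le8R(k)\le CR(6k)\le CR(n).$$
Apply Theorem 9 to an $(\varepsilon,1/8)$-learner on $k$ examples, and let $\varepsilon\downarrow R(k,1/8)$. The algorithm uses $2N\le n$ examples, and $\Lambda(t/N)\le18\Lambda(t/n)$ by Lemma 4. ∎

**Proof of Theorem 12.** We may assume $n\ge2$. Fix $h_0$ with $\mathcal E_D(h_0)\le1/n$. For one run with output $h$, put
$$G=\sum_{i\in O}\big(\ell_h(z_i)-\ell_{h_0}(z_i)\big),\qquad\kappa=\frac{144\,n\,\Lambda(t/n)}t,\qquad U=\frac{\frac12|O|\,\mathcal E_D(h)-\frac32-G}\kappa.$$
For $u\ge t$ and $|O|\ge1$, Lemma 4 gives $24|O|\Lambda(u/|O|)\le\kappa u$. If $O$ is empty, then $U<0$. Lemma 5 therefore implies $\mathbb P(U>u)\le4e^{-u}$ for all $u\ge t$, and so $\mathbb E(U-t)_+\le4\delta$.

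By Markov's inequality, $\mathbb E[U\mid S]\le t+4\le3t$ with probability at least $1-\delta$. For every $S$, Lemmas 6 and 8 give $\mathbb E[G\mid S]\le n\varepsilon+n\,\omega(n)\le Cn\varepsilon$. Thus, with probability at least $1-\delta$,
$$\mathbb E\big[|O|\,\mathcal E_D(h)\mid S\big]\le Cn\big(\varepsilon+\Lambda(t/n)\big).$$

The size $|O|$ is independent of $S$. It is a sum of negatively correlated indicators and has mean $n(1-1/n)^n\ge n/4$. Chebyshev's inequality gives $\mathbb P(|O|<n/8)\le16/n$. On the same event, therefore,
$$\bar e:=\mathbb E[\mathcal E_D(h)\mid S]\le\frac8n\,\mathbb E\big[|O|\,\mathcal E_D(h)\mid S\big]+\frac{16}n\le C\big(\varepsilon+\Lambda(t/n)\big).$$

Given $S$, the variables $\mathcal E_D(h_b)$ are i.i.d. in $[0,1]$, and $\mathbb E[e^{\mathcal E_D(h_b)}\mid S]\le e^{2\bar e}$. Their average exceeds $2\bar e+t/B$ with probability at most $\delta$. Replacing $\delta$ by $\delta/2$ proves the first claim. The second follows from convexity. ∎

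**Proof of Corollary 13.** Let $g=\ell_h-\ell_{h'}$. Exp-concavity and the bound $\log\cosh x\ge x^2/3$ for $|x|\le1$ give
$$\ell_{(h+h')/2}\le\frac{\ell_h+\ell_{h'}}2-\frac1\alpha\log\cosh\frac{\alpha g}2\le\frac{\ell_h+\ell_{h'}}2-\frac{\alpha g^2}{12}.$$
The midpoint has risk at least $M(D)$. Hence $\mathbb E_Dg^2\le6x/\alpha$, where $x=\mathcal E_D(h)+\mathcal E_D(h')$. By (1) and Cauchy–Schwarz,
$$\lambda(r)\le\sup_{x\ge0}\big\{\sqrt{6rx/\alpha}-x\big\}=\frac{3r}{2\alpha}.$$
Theorem 11 completes the proof. ∎

## Appendix C. Proof for Section 5

**Proof of Theorem 14.** In the construction, any $k$ distinct examples from one bucket reveal a secret that determines the values to be predicted. Concentrated distributions can be learned by memorization. Spread-out distributions require such a collision, and the probability of seeing none decays slowly.

*The problem.* Let $b=\eta^{-k}$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge8b^k/\eta$. The inputs and labels are
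$$\mathcal X=[b]\times(\mathbb F\setminus\{0\}),\qquad\mathcal Y=\mathbb F^{\mathcal X}\times\mathbb F.$$
We call $j$ the *bucket* of $x=(j,u)$. We call the two parts of a label its *share* and its *value*.

A prediction is a pair $(\theta,L)$, where $\theta\in\{\eta,1\}$ and $L\subseteq\mathcal Y$ contains labels with at most $b^k$ distinct values. Its loss on label $y$ is $1-\theta\,\mathbf 1\{y\in L\}$. The *gain* of a predictor is one minus its risk.

Consider tuples $p=(p_1,\dots,p_b)$ of polynomials of degree at most $k-1$, with coefficients in $\mathbb F^{\mathcal X}$ and a common constant term $s$. For $x=(j,u)$, define
$$y_p(x)=\big(p_j(u),s(x)\big),\qquad h_p(x)=\big(\eta,\{y_p(x)\}\big).$$
The class $\mathcal H$ consists of all the $h_p$.

*Upper bound.* Let $n=\lceil64k\rho^{-2}\eta b\rceil$, so that $n\le65k\rho^{-2}\eta^{1-k}\le b$. The learner considers every $k$ examples with distinct inputs in a common bucket. It interpolates their shares and evaluates at zero, obtaining a candidate secret $s'$.

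At $x$, it predicts $\theta=1$ and includes every label whose value was observed or equals $s'(x)$ for some candidate. This uses at most $n+\binom nk\le b^k$ values.

Fix $D$, let $h_p$ be optimal, and let $G$ be the graph of $y_p$. The optimal gain in $\mathcal H$ is $\eta D(G)$. If $D(G)\le\rho$, every predictor has excess risk at most $\rho\eta$. Otherwise it suffices to obtain gain at least $\eta$.

Put $\tau=\rho/(8kb)$. Call a point of $G$ *heavy* if its mass is at least $\tau$, and *light* otherwise. One of the two types has total mass at least $\rho/2$.

Suppose first that the heavy points do. The learner's gain is at least the total mass of the observed points. While this mass is below $\eta\le\rho/4$, each draw is a new heavy point with probability at least $\rho/4$. The failure probability is thus at most
$$\mathbb P\big(\mathrm{Bin}(n,\rho/4)<\eta/\tau\big).$$
The binomial mean is at least $2\eta/\tau\ge32$, so Chebyshev's inequality bounds this by $1/8$.

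Now suppose that the light points have mass at least $\rho/2$. Within each bucket, greedily form groups of light points with mass in $[\tau,2\tau)$, and then disjoint teams of $k$ groups. Each team has mass less than $2k\tau=\rho/(4b)$, and so does the leftover in each bucket. There are therefore at least $b$ teams. If the sample meets every group of some team, then $s$ is a candidate and the gain is at least $D(G)>\eta$.

With a Poisson sample size of mean $n/2$, the groups are hit independently. Each is hit with probability at least $1-e^{-n\tau/2}\ge n\tau/4\ge2\eta$. The probability that no team is complete is at most $\exp(-b(2\eta)^k)=e^{-2^k}$. The Poisson size is at most $n$ with probability at least $1/2$. With exactly $n$ examples, the failure probability is therefore at most $2e^{-2^k}<1/8$.

Hence $m_{\rm imp}(\rho\eta,1/8)\le n$. Since $\log(1/\delta)/(\rho\eta)^2=4\rho^{-2}\eta^{1-k}$, the first inequality follows.

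*Lower bound.* Let $N=\lfloor b\eta^{3/k}\rfloor$. Choose $p$ uniformly, and let $D_p$ be uniform on the graph of $y_p$. Let $E$ be the event that every bucket receives fewer than $k$ of the $N$ examples.

With a Poisson sample size of mean $2N$, the bucket counts are independent. Each is at least $k$ with probability at most $(2N/b)^k/k!\le\eta^3$. The Poisson size is below $N$ with probability at most $e^{-N/4}$. Since $N\ge\eta^{1-k}\ge12\eta^{3-k}$,
$$\mathbb P(E)\ge(1-\eta^3)^b-e^{-N/4}\ge e^{-2\eta^{3-k}}-e^{-3\eta^{3-k}}\ge\tfrac12e^{-2\eta^{3-k}}.$$

Condition on inputs for which $E$ holds. Each $p_j$ is evaluated at no more than $k-1$ nonzero points. Its $k-1$ nonconstant coefficients are uniform, and they are independent across buckets. The observed shares are therefore independent of $s$.

Given the sample and the learner's random bits, $s(x)$ is thus uniform at every unobserved input $x$. The conditional expected gain of any learner is at most
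$$\frac N{|\mathcal X|}+\frac{b^k}{|\mathbb F|}\le\frac\eta4.$$
By Markov's inequality, the gain is below $\eta/2$ with conditional probability at least $1/2$. The hypothesis $h_p$ has gain $\eta$.

For some $p$, the excess risk consequently exceeds $\eta/2$ with probability at least $\frac14e^{-2\eta^{3-k}}>\delta$. Hence $m_{\rm imp}(\eta/2,\delta)\ge N+1\ge\eta^{-k+3/k}$. ∎
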